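# Towards a Minimal Proof of Universality for Linear Spectral-Temporal Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral-temporal graph neural networks (SPTGNNs) filter a multivariate time series over a graph and then over time. The main theorem of Jin et al. characterizes when their linear versions are universal: the Laplacian spectrum must be simple, the input must contain every graph frequency, and the temporal filter must be expressive. We prove this by a short chain of equivalences that counts the roots of a polynomial. The argument solves no linear system, needs no Vandermonde matrix, and treats both implications and all time steps together. The original statement is informal, so we also determine how it depends on the sharing of parameters. Sufficiency holds in every variant we consider. Necessity holds for the original channel-wise block with causal filtering, and for temporal filters shared across outputs. For more flexible models the simple spectrum is not necessary, and we give a counterexample and an exact criterion.

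## 1 Introduction

Many forecasting models combine a graph convolution with a filter along the time axis. Jin et al. [1] formulated these models as SPTGNNs and asked how much they can express without nonlinearities. Their Theorem 1 asserts that a linear SPTGNN reaches every representation, in any dimension and at any valid time, exactly when three conditions hold. The conditions concern the graph, the input and the temporal filter, respectively.

The proof in [1] adapts an argument of Wang and Zhang [2] to a single snapshot. It selects a weight vector outside a union of subspaces, computes the frequency response required by the target, and solves a Vandermonde system. Longer histories are treated informally, and the necessity of the first two conditions is not derived. This leaves two questions.

> **Q1.** Can one argument cover both implications and all time steps?
>
> **Q2.** For which ways of sharing parameters are all three conditions necessary?

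Our approach is to ask which graph filters output zero, instead of constructing a filter for each target. The contributions are as follows.

- We prove the universality theorem as a chain of equivalences (**Q1**; Theorem 1). A single temporal parameter serves all targets and all times.
- We extend the converse to temporal parameters that depend on the target, and show by example where it fails (**Q2**; Proposition 1).
- We give an exact criterion for unrestricted temporal filters chosen separately for each output dimension (**Q2**; Theorem 2). This supplement is not used in the main proof.

Sec. 2 reviews earlier arguments, Sec. 3 fixes notation, Sec. 4 states and discusses the results, and Sec. 5 concludes. The whole proof of the main theorem is Appendix A.1.

## 2 Related Work

### 2.1 Universality of Spectral Graph Neural Networks

The closest predecessor of [1] is [2, Theorem 4.1], which proves sufficiency for a static graph and one output dimension. Ruiz, Huang and Villar [3, Theorem 2] treat a single input signal through a scaled Vandermonde determinant, and observe that their hypotheses are also necessary for that determinant to be nonzero. A recent account [4, Theorem 4 and Lemma 5] again relies on Vandermonde invertibility. None of these three results involves a temporal filter.

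### 2.2 Controllability and Linear Projections

For a fixed vector $x$, asking whether the vectors $g(L)x$ fill the space is the classical controllability problem [5]. Godsil [6, Sec. 2] describes their span through the eigenvalues on which $x$ is supported. The set $S$ in our proof is this support.

When $x$ varies in a subspace, one meets products of linear projections. Castravet and Tevelev [7, Lemma 5.1] characterize when such a product has dense image, and Li [8] studies the closure of the image. These are the closest results we know to Theorem 2, which concerns reaching every real target exactly. Our proofs invoke none of the results in this section.

## 3 Preliminary

The input consists of snapshots $X_0,\dots,X_{T-1}\in\mathbb R^{N\times D}$ on a fixed undirected graph with $N$ nodes. The valid times are $t=0,\dots,T-1$.

**Graph Spectral Filtering.** The normalized Laplacian $\hat L$ is symmetric. Fix an orthonormal eigenbasis $U=[u_1,\dots,u_N]$, with eigenvalues $\lambda_1,\dots,\lambda_N$. A graph filter is a matrix $g(\hat L)$, where $g$ is a real polynomial, and it satisfies
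$$u_i^\top g(\hat L)=g(\lambda_i)\,u_i^\top .$$
As in the proof in [1], we allow all $g$ of degree less than $N$. Higher degrees add nothing, since $g$ can be reduced modulo $\prod_i(\lambda-\lambda_i)$.

**Temporal Filtering.** Let $H_t\in\mathbb R^{N\times m_t}$ hold the observations visible at time $t$. For a *causal* filter, $H_t=[X_0,\dots,X_t]$. For a filter on the whole window, $H_t=[X_0,\dots,X_{T-1}]$. A linear temporal filter $\mathcal T_\phi$, applied at every node, has output $H_tw_t(\phi)$ at time $t$, for some vector $w_t(\phi)\in\mathbb R^{m_t}$.

We assume that the entries of $w_t(\phi)$ are polynomials in the trainable weights $\phi\in\mathbb R^p$. This covers the unrestricted linear maps in the proof in [1], linear filters between a Fourier transform and its inverse, and compositions of these. We also let $\phi$ include a scalar output gain. The gain does not change what the network can produce, because it can be absorbed into $g$.

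Finally, the row vector
$$h_{i,t}:=u_i^\top H_t$$
is the time series carried by the $i$-th graph frequency. We call it a *component series*.

## 4 Universality of Linear Spectral-Temporal Graph Neural Networks

### 4.1 General Formulation

**Building Block.** With $d$ output dimensions, the representation $Z_t\in\mathbb R^{N\times d}$ has columns
$$Z_{t,j}=g_j(\hat L)\,H_t\,w_t(\phi_j),\qquad j=1,\dots,d. \tag{4.1}$$
The block in [1, Eq. (6)] applies the case $D=d=1$ to each channel. The proof in [1] also mixes input channels, which is the case of general $D$.

**Definition 1.** The network is *universal* if, for every valid $t$, every $d$ and every $Y\in\mathbb R^{N\times d}$, some parameters give $Z_t=Y$. It is *strongly universal* if this can always be done with $\phi_1=\dots=\phi_d=\phi$, for one $\phi$ independent of $t$, $d$ and $Y$.

Strong universality implies universality. It also matches the construction in [1], where the weight vector is chosen without reference to the target.

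### 4.2 Expressive Power

The proofs for this subsection are collected in Appendix A.

**Theorem 1.** *A linear SPTGNN is strongly universal if and only if the following hold.*

1. *The eigenvalues of $\hat L$ are distinct.*
2. *No graph frequency is missing: $h_{i,t}\neq0$ for all $i,t$.*
3. *Driven by a nonzero component series, $\mathcal T_\phi$ can match any scalar time series at any valid time. That is, if $h_{i,t}\ne0$, then $h_{i,t}w_t(\phi)$ takes every real value as $\phi$ varies.*

*In particular, conditions (1)–(3) imply universality.*

The statement and its proof are unchanged if $t$ is restricted to any nonempty set of times.

**The Conditions.** Condition (2) follows from the hypothesis used in [1], that $U^\top X_t$ has no zero row. Condition (3) is not formally defined in [1]. Our version holds whenever all linear functions of the history are available, as they are in the proof there.

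One may prefer to require (3) for every nonzero row $h\in\mathbb R^{m_t}$, regardless of the input. This stronger version is still sufficient. It is also necessary if the network must work at time $t$ for all inputs satisfying (2) at that time: take $H_t=U\mathbf 1h$, whose component series all equal $h$.

**Target-Dependent Temporal Filters.** The converse largely survives if we assume only universality.

**Proposition 1.** *Universality implies (2) and (3). It also implies (1), and is therefore equivalent to (1)–(3), in each of the following cases:*

*(a) $D=1$ and the temporal filter is causal;*

*(b) the output dimensions share their temporal filter, so that $\phi_1=\dots=\phi_d$.*

Case (a) is the channel-wise block of [1], with a filter that reads past and present observations.

Without such a restriction, **the necessity of (1) asserted in [1] is false.** The triangle has normalized Laplacian eigenvalues $0,\frac32,\frac32$. Let $H_t=I_3$, which arises from one snapshot with three channels, or from a whole window of three single-channel snapshots. If the temporal weights are unrestricted, then $g=1$ and $w_t=y$ produce any desired column $y$. The correct condition for this model is the following.

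**Theorem 2.** *Fix $t$, let $w_t(\phi)$ range over all of $\mathbb R^{m_t}$, and let each output dimension have its own $\phi_j$. Let $R$ be the set of indices $i$ for which $\lambda_i$ is repeated. The network is universal at time $t$ if and only if, for every $i$, the rows $h_{k,t}$ with $k\in R\cup\{i\}$ are linearly independent.*

When the spectrum is simple, $R$ is empty and this is condition (2) at time $t$.

**Node-Specific Filters and Whole Trajectories.** Definition 1 lets the graph filter depend on $t$. In model (4.1) this cannot be avoided. If $D=1$ and all snapshots equal $x$, then a fixed $g$ yields only multiples of $g(\hat L)x$.

The implementation in [1] gives each node its own temporal filter. This enlarges the model, so (1)–(3) remain sufficient. It also permits matching a whole trajectory at once. Assume (1)–(3), and suppose the temporal filter can map any series whose part visible at time $0$ is nonzero to any prescribed scalar series. Theorem 1 supplies $g$ and $\phi$ with $g(\hat L)H_0w_0(\phi)=\mathbf 1$, so no row of $g(\hat L)H_0$ vanishes. Each node can then map its graph-filtered series to its own target, in each output dimension.

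In this larger model neither (1) nor (2) is necessary. The all-ones input on the triangle violates both, yet $g=1$ already leaves every row nonzero.

### 4.3 Connection to Related Work

The table compares our proof of Theorem 1 with the earlier argument.

| Task | Proof in [1], following [2] | Appendix A.1 |
|---|---|---|
| Reach the target | Divide Fourier coefficients and solve a Vandermonde system | Count roots, with no reference to the target |
| Retain all frequencies | Avoid a union of $N$ solution subspaces | Make one product nonzero |
| Handle several snapshots | Separate, informal case | Further factors in the same product |
| Prove the converse | Not derived for (1) and (2) | Every step is an equivalence |

Both of our devices are classical. Deducing surjectivity from a root count is a textbook proof of polynomial interpolation, and multiplying polynomials is a standard way to meet finitely many nonvanishing conditions. Our contribution is to combine them into one reversible argument for the spectral-temporal statement. The product also handles composed temporal filters, whose bad parameter sets need not be subspaces.

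## 5 Conclusion

The universality theorem for linear SPTGNNs reduces to whether $N$ distinct eigenvalues survive the temporal filter. This gives both implications at once, and shows why the necessity of a simple spectrum depends on how temporal parameters are shared. As in [1], the results concern a fixed graph and input, with filters of degree up to $N-1$. They do not address training or generalization.

## Appendix A: Proofs

### A.1 Proof of Theorem 1

**Theorem 1 (restated).** *Strong universality is equivalent to (1)–(3).*

*Proof.* Put $f_{i,t}(\phi)=h_{i,t}w_t(\phi)$. An output column $z=g(\hat L)H_tw_t(\phi)$ has coordinates
$$u_i^\top z=g(\lambda_i)\,f_{i,t}(\phi). \tag{A.1}$$

Fix $t$ and $\phi$. The map $g\mapsto z$ is linear between two spaces of dimension $N$, so it is onto exactly when its kernel is zero. By (A.1), the kernel consists of the polynomials of degree less than $N$ that vanish on
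$$S=\{\lambda_i: f_{i,t}(\phi)\neq0\}.$$
If $|S|=N$, only the zero polynomial has that many roots. If $|S|<N$, the kernel contains $\prod_{\mu\in S}(\lambda-\mu)$. Hence
$$g\mapsto z\ \text{ is onto}\iff |S|=N. \tag{A.2}$$

Each output column has its own $g$. Thus $\phi$ serves all targets at all times exactly when the $\lambda_i$ are distinct, which is (1), and
$$\prod_{i,t}f_{i,t}(\phi)\neq0 .$$
A product of real polynomials is nonzero somewhere exactly when no factor is identically zero. Because of the output gain, $f_{i,t}\not\equiv0$ means that $f_{i,t}$ takes every real value. This holds for all $i,t$ exactly when (2) and (3) hold. ∎

### A.2 Proof of Proposition 1

**Proposition 1 (restated).** *Universality implies (2) and (3), and in cases (a) and (b) it implies (1).*

*Proof.* If (2) or (3) fails, then some $f_{i,t}$ is identically zero. By (A.1), the column $u_i$ cannot be produced at time $t$.

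To obtain (1), it suffices by (A.2) to find one pair $t,\phi$ for which $g\mapsto z$ is onto. In case (a), $w_0(\phi)$ is a scalar, which can be absorbed into $g$. Any one $\phi$ with $w_0(\phi)\ne0$ therefore produces all the columns available at time $0$, and these fill $\mathbb R^N$. In case (b), take $d=N$ and a parameter $\phi$ used to produce $Y=I_N$. The range of $g\mapsto z$ then contains a basis. ∎

### A.3 Proof of Theorem 2

The output columns have independent parameters, so it is enough to treat one. We drop the index $t$.

**Theorem 2 (restated).** *Every $y\in\mathbb R^N$ has the form $g(\hat L)Hw$ if and only if $(h_k)_{k\in R\cup\{i\}}$ is linearly independent for every $i$.*

*Proof.* Assume independence and fix $y$. The affine space
$$\mathcal A=\{w: h_kw=u_k^\top y\ \text{ for all }k\in R\}$$
is nonempty. For $i\notin R$, the row $h_i$ lies outside the span of $(h_k)_{k\in R}$, so $h_iw$ is nonconstant on $\mathcal A$. Hence $\prod_{i\notin R}h_iw\neq0$ for some $w\in\mathcal A$. By Lagrange interpolation, choose $g$ of degree less than $N$ that equals $1$ at the repeated eigenvalues and satisfies $g(\lambda_i)=u_i^\top y/(h_iw)$ for $i\notin R$. Then $g(\hat L)Hw=y$ by (A.1).

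Conversely, suppose the rows indexed by some $R\cup\{i\}$ are dependent. Then some nonzero $v$ in the span of the corresponding $u_k$ satisfies $v^\top H=0$. Write $v=v_1+\dots+v_r$, where the $v_s$ are nonzero eigenvectors with distinct eigenvalues $\mu_s$. At most one $\mu_s$ is simple, so we may number them with $\mu_2,\dots,\mu_r$ repeated. Set $y_1=v_1$. For $s\ge2$, choose a nonzero $y_s$ in the $\mu_s$-eigenspace orthogonal to $v_s$.

Suppose that $y_1+\dots+y_r=g(\hat L)x$ with $x=Hw$. The projection $x_s$ of $x$ onto the $\mu_s$-eigenspace satisfies $g(\mu_s)x_s=y_s\neq0$. Thus $g(\mu_s)\ne0$, and
$$0=v^\top x=\sum_{s=1}^r\frac{v_s^\top y_s}{g(\mu_s)}=\frac{\|v_1\|^2}{g(\mu_1)}\neq0 .$$
This contradiction shows that $y_1+\dots+y_r$ cannot be produced. ∎
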